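# Most Influential Subset Selection: A Short Proof That Adaptivity Overcomes Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does a greedy search for influential training samples do better when it refits after each deletion? Hu, Hu, Zhao and Ma (2024) answered this in a linear regression model with two corrupted labels. They proved that when the two effects cancel, the adaptive greedy algorithm finds a most influential subset of size at most two, provided some optimal subset contains the stronger sample. Their proof expands the effects of deleted pairs as polynomials and compares them case by case. We prove the same theorem from the leave-one-out formula and a single inequality, $0\preceq K(I-K)\preceq \operatorname{tr}(I-K)\,K$, for a $2\times2$ block $K$ of the hat matrix. The argument has no case analysis, and it settles a sign that the original proof leaves unchecked. We also give short proofs of their three theorems on the failure of non-adaptive selection.

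## 1 Introduction

Most Influential Subset Selection (MISS) asks for a few training samples whose deletion raises a chosen prediction as much as possible. Exhaustive search is expensive, so practical methods rank the samples individually, either once or again after every deletion.

Hu et al. [2024] separate these two strategies in least squares. Three of their theorems exhibit failures of a single ranking. Their analysis culminates in a fourth, their Theorem 4.2, which shows that re-ranking repairs the failure they call *cancellation*. That theorem is our main subject.

The second step of the adaptive algorithm is optimal given the first, by the definition of its scores. So the task is to show that the first step is right. This follows from one observation: **a weighted mean of the two corrupted samples' individual effects always lies between zero and their joint effect.**

**Contributions.**

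- We prove Theorem 4.2 of Hu et al. under its original hypotheses. The complete proof consists of Section 2.2, Lemma 4.1 and the two paragraphs following Theorem 4.2.
- We reprove their Theorems 3.1, 3.5 and 3.6 from the same preliminaries. The main proof does not use these results.
- We show that the construction given for their Theorem 3.6 does not work for every design, and we supply one that does.

**Closest work.** The only earlier proof we know is the original one. It derives a two-sample deletion formula from the Woodbury identity and controls its denominator by Schur complements. It then recomputes all scores after the first deletion and matches them with pair effects by polynomial expansion (their Appendices A.7, B.1 and B.2). Finally, it justifies the first step by a quadratic inequality, split on the sign of a cross-leverage score (their Appendix B.3). None of these steps is needed here.

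## 2 Preliminaries

### 2.1 The model and the algorithms

We use the setting of Hu et al. The matrix $X\in\mathbb R^{n\times d}$ has rows $x_i^\top$, each with first coordinate $1$. For some $\theta^*\in\mathbb R^d$, $\varepsilon>0$ and $p\ne-1$, the labels and the test point are

$$
y=X\theta^*-e,\qquad e=(\varepsilon,0,\dots,0,p\varepsilon)^\top,\qquad x_{\rm test}=\frac{x_1+px_n}{1+p}. \tag{1}
$$

We call samples $2,\dots,n-1$ *clean*. Their covariates are assumed to span $\mathbb R^d$. Put $N=X^\top X$. The hat matrix $H=XN^{-1}X^\top=(h_{ij})$ is an orthogonal projection.

Let $\hat\theta$ be the least squares fit, let $r=X\hat\theta-y$, and let $\hat\theta_{-S}$ be the fit without the samples in $S$. Like Hu et al., we treat these fits as unique; Section 5 shows that this is inessential. The *effect* of $S$ is

$$
A_{-S}=x_{\rm test}^\top(\hat\theta_{-S}-\hat\theta),
$$

and we abbreviate $A_{-\{i\}}$ to $A_{-i}$. An algorithm *solves $k$-MISS* if it returns a maximizer of $A_{-S}$ subject to $|S|\le k$.

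We consider three algorithms. Each selects only samples with positive scores.

- **ZAMinfluence** [Broderick et al., 2020] takes up to $k$ samples with the largest influence estimates $v_i=x_{\rm test}^\top N^{-1}x_ir_i$.
- **Leverage-Adjusted Greedy Selection (LAGS)** does the same with the scores $A_{-i}$.
- **The adaptive greedy algorithm** [Kuschnig et al., 2021] deletes a sample of largest individual effect in the current dataset, refits, and repeats. It stops after $k$ deletions or when no effect is positive.

### 2.2 Effects in terms of the hat matrix

We first recall the classical deletion formula [Beckman and Trussell, 1974; Cook, 1977]. Let $S$ consist of $m$ copies of sample $i$; the main proof needs only $m=1$. The remaining Gram matrix $N'=N-mx_ix_i^\top\succ0$ satisfies

$$
N'(\hat\theta_{-S}-\hat\theta)=mx_ir_i,\qquad N'N^{-1}x_i=(1-mh_{ii})\,x_i .
$$

The first identity is the difference of the two normal equations. The second is direct multiplication, and its inner product with $N^{-1}x_i\neq0$ shows that $1-mh_{ii}>0$. Comparing the two identities gives

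$$
A_{-S}=\frac{m\,v_i}{1-mh_{ii}},\qquad 1-mh_{ii}>0. \tag{2}
$$

Now put

$$
\sigma=\sum_ie_i=\varepsilon(1+p)\ne0,\qquad f=He.
$$

By (1), $x_{\rm test}=X^\top e/\sigma$ and $\hat\theta=\theta^*-N^{-1}X^\top e$. Hence $r=e-f$ and $XN^{-1}x_{\rm test}=f/\sigma$, so

$$
\sigma(1-h_{ii})A_{-i}=\sigma v_i=f_i(e_i-f_i). \tag{3}
$$

For a clean sample the right side is $-f_i^2$. Therefore

$$
\sigma>0\quad\Longrightarrow\quad v_i\le0\ \text{ and }\ A_{-i}\le0\ \text{ for every clean } i. \tag{4}
$$

Finally, deleting both corrupted samples leaves noiseless data, whose fit is $\theta^*$. Thus

$$
\sigma A_{-\{1,n\}}=e^\top X(\theta^*-\hat\theta)=e^\top He. \tag{5}
$$

## 3 Pitfalls of ranking once

The following results describe the failures that motivate adaptivity. Their proofs are in Appendix A.

### 3.1 Influence estimates can misorder two samples

**Theorem 3.1** (Hu et al., Theorem 3.1). *If $h_{11}>h_{nn}$, then for some $p$, ZAMinfluence does not solve $1$-MISS.*

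### 3.2 Exact individual effects can miss the best group

**Theorem 3.2** (amplification; Hu et al., Theorem 3.5). *Let each corrupted sample occur $c\ge2$ times, and let $h_{11}>h_{nn}$. Then for some $p$, LAGS does not solve $c$-MISS.*

Say that *cancellation occurs* if $A_{-1},A_{-n}>0$ and $A_{-\{1,n\}}<\max(A_{-1},A_{-n})$.

**Theorem 3.3.** *Suppose $h_{1n}\ne0$.*

*(a) (Hu et al., Theorem 3.6.) For some $p$, LAGS does not solve $2$-MISS.*

*(b) If $h_{1n}<h_{nn}$, this $p$ can be chosen so that cancellation occurs. Otherwise cancellation occurs for no $p$.*

> **Takeaway:** A fixed ranking can fail through unequal leverage scores or through a nonzero cross-leverage score.

## 4 Promises of ranking again

Let $\bar A$ be the following weighted mean, whose weights are positive by (2):

$$
\bar A=\frac{(1-h_{11})A_{-1}+(1-h_{nn})A_{-n}}{\tau},\qquad \tau=(1-h_{11})+(1-h_{nn}).
$$

**Lemma 4.1.** *For every $p\neq-1$, we have $\;0\le\sigma\bar A\le\sigma A_{-\{1,n\}}$.*

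*Proof.* Let $K$ be the principal submatrix of $H$ on the indices $\{1,n\}$, and let $u=(e_1,e_n)^\top$. Then $(f_1,f_n)^\top=Ku$, so (3) and (5) give

$$
\tau\sigma\bar A=u^\top K(I-K)u,\qquad \sigma A_{-\{1,n\}}=u^\top Ku .
$$

Since $0\preceq H\preceq I$, we have $0\preceq K\preceq I$. Every eigenvalue $\lambda$ of $K$ therefore satisfies $\lambda\ge0$ and $0\le1-\lambda\le\operatorname{tr}(I-K)=\tau$. Hence $0\preceq K(I-K)\preceq\tau K$. ∎

**Theorem 4.2** (Hu et al., Theorem 4.2). *In model (1), assume that $A_{-1},A_{-n}>0$, that $A_{-\{1,n\}}<A_{-n}$, and that some optimal set for $2$-MISS contains $n$. Then the adaptive greedy algorithm solves $2$-MISS.*

*Proof.* Since $\bar A>0$ and $\sigma\ne0$, the left inequality of Lemma 4.1 forces $\sigma>0$. By (4), every clean sample has $A_{-i}\le0<A_{-n}$. The right inequality gives $\bar A\le A_{-\{1,n\}}<A_{-n}$. As $\bar A$ is a weighted mean of $A_{-1}$ and $A_{-n}$, it follows that $A_{-1}<A_{-n}$. So the algorithm deletes sample $n$ first.

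In the second step, the score of a sample $i\ne n$ is by definition

$$
x_{\rm test}^\top\big(\hat\theta_{-\{i,n\}}-\hat\theta_{-\{n\}}\big)=A_{-\{i,n\}}-A_{-n}. \tag{6}
$$

The algorithm adds a maximizer of (6) if the maximum is positive, and otherwise returns $\{n\}$. Its output thus has the largest effect among sets of size at most two that contain $n$. By hypothesis, one of these sets is optimal. ∎

**Remark 4.3.** The hypothesis $A_{-1},A_{-n}>0$ can be weakened to $p>-1$. The proof uses it only to obtain $\sigma>0$ and $A_{-n}>0$. When $p>-1$, the first is immediate, and the second follows from $A_{-n}>A_{-\{1,n\}}\ge0$.

> **Takeaway:** When $p>-1$, at most one corrupted sample can have a larger effect than the pair. Cancellation therefore identifies the algorithm's first choice.

## 5 Discussion

**The sign of $1+p$.** The model allows $p<-1$, and then clean samples have nonnegative effects. The original proof treats $1+p$ as positive without deriving this from the hypotheses (Hu et al., Appendices A.1 and B.3). For Theorem 4.2, the left inequality of Lemma 4.1 supplies the missing step.

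For their Theorem 3.6, the sign affects the construction itself. When $h_{1n}>0$, they choose $p<-h_{1n}/h_{nn}$, which forces $p<-1$ if $h_{1n}\ge h_{nn}$. Such designs exist: the rows $(1,2),(1,-3),(1,0),(1,1)$ give $h_{1n}=11/28$ and $h_{nn}=9/28$. By Theorem 3.3, cancellation is impossible for these designs, but their theorem remains true as stated. LAGS fails there by omitting a useful sample.

**Sign consistency and order preservation.** Their Proposition 4.1 says that the second-step scores have the signs of $A_{-\{i,n\}}-A_{-n}$ and the same order as $A_{-\{i,n\}}$. (Its statement prints $A_{-i}$ where its proof uses $A_{-n}$.) Both claims are immediate from (6), an identity valid for any estimator and any target function.

**Non-unique fits.** Deleting clean samples can leave a singular Gram matrix. All our theorems still hold if an arbitrary minimizer is fixed for each such deletion. Only the claim $A_{-i}\le0$ in (4) needs checking. If $N-x_ix_i^\top$ is singular, then $h_{ii}=1$, so the $i$th row of the projection $I-H$ vanishes and $r_i=0$. Hence $\hat\theta$ is still a minimizer after deleting $i$. All minimizers agree at the retained points $x_1$ and $x_n$, and so at $x_{\rm test}$. Thus $A_{-i}=0$.

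**Limitations.** Like the original, Theorem 4.2 concerns $k=2$ and the particular test point in (1). The hypothesis that an optimal set contains $n$ is also necessary for its conclusion, because the algorithm deletes $n$ first.

## 6 Related work

**Influential subsets.** The model, the notions of amplification and cancellation, and the four theorems reproved here are due to Hu et al. [2024]. Huang et al. [2024] independently study failures of approximate data dropping. Konrad and Kuschnig [2026] give an exact algorithm for effects of linear-fractional form. Weiner et al. [2026] give conditions under which a faster screening method makes the same choices as the adaptive greedy algorithm. These results address different questions from Theorem 4.2.

**Regression diagnostics and greedy selection.** Stepwise deletion appears in Belsley et al. [1980], and Lawrance [1995] studies joint and conditional influence. Identity (6) is the standard description of a greedy score as a marginal gain [Nemhauser et al., 1978], which Konrad and Kuschnig also use for this algorithm. We claim no novelty for it.

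**Spectral comparisons of effects.** The closest idea to Lemma 4.1 is in Koh et al. [2019], who use eigenvalue bounds to compare influence estimates with Newton approximations of group effects. They also give a version of (2) for repeated samples, and they show that their comparison fails for general groups and test points. Lemma 4.1 is possible because the test point in (1) turns both sides into quadratic forms in the same vector.

## 7 Conclusion

The guarantee of Hu et al. for the adaptive greedy algorithm follows from the leave-one-out formula and the fact that the eigenvalues of a positive semidefinite matrix lie between zero and its trace. These determine the first deletion, and the definition of the algorithm takes care of the second.

## Appendix A: Proofs for Section 3

### A.1 Prescribing the ratio of the scores

Let each corrupted sample occur $c\ge1$ times, with all copies included in $X$ and $e$. Then $\sigma=\sum_ie_i=c\varepsilon(1+p)$. We still have $x_{\rm test}=X^\top e/\sigma$, so (2)–(4) hold unchanged.

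**Lemma A.1.** *For every $t>0$ there is $p>0$ with $v_n=t\,v_1>0$.*

*Proof.* We have $f_1=c\varepsilon(h_{11}+ph_{1n})$ and $f_n=c\varepsilon(h_{1n}+ph_{nn})$. By (3), $\sigma(v_n-tv_1)/(c\varepsilon^2)$ is a quadratic in $p$. By (2), its constant and leading coefficients satisfy

$$
-ch_{1n}^2-t\,h_{11}(1-ch_{11})<0,\qquad h_{nn}(1-ch_{nn})+t\,ch_{1n}^2>0 .
$$

So it has a root $p>0$, at which $v_n=tv_1$ and $\sigma>0$.

Since $H$ is an orthogonal projection, $\sigma\sum_iv_i=f^\top(e-f)=0$. Hence

$$
c\sigma(v_1+v_n)=\sum_{i\text{ clean}}f_i^2 .
$$

This is positive because $f_i=\sigma x_i^\top N^{-1}x_{\rm test}$, the clean covariates span $\mathbb R^d$, and $x_{\rm test}\ne0$. Thus both scores are positive. ∎

### A.2 Proofs of Theorems 3.1 and 3.2

Since $h_{11}>h_{nn}$, the function

$$
\rho(m)=\frac{1-mh_{nn}}{1-mh_{11}}=1+\frac{m(h_{11}-h_{nn})}{1-mh_{11}}
$$

is strictly increasing on $[0,c]$. Given $t>0$, choose $p$ by Lemma A.1. By (4), neither ZAMinfluence nor LAGS selects a clean sample. By (2), deleting $m$ copies of sample $n$ has $t/\rho(m)$ times the effect of deleting $m$ copies of sample $1$, and both effects are positive.

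For Theorem 3.1, take $1<t<\rho(1)$. ZAMinfluence selects $n$, although $A_{-n}<A_{-1}$.

For Theorem 3.2, take $\rho(1)<t<\rho(c)$. LAGS selects the $c$ copies of sample $n$, although the $c$ copies of sample $1$ have a larger effect. ∎

### A.3 Proof of Theorem 3.3

Here $c=1$. By (5), $\sigma A_{-\{1,n\}}=e_1f_1+e_nf_n$. Substituting $e_1-f_1=(1-h_{11})e_1-h_{1n}e_n$ into (3) and subtracting gives

$$
\sigma\big(A_{-\{1,n\}}-A_{-1}\big)=e_n\Big(f_n+\frac{h_{1n}f_1}{1-h_{11}}\Big). \tag{7}
$$

The same identity holds with $1$ and $n$ exchanged.

**Part (a).** At $p=0$ we have $\sigma>0$, $f_1=\varepsilon h_{11}>0$ and $f_n=\varepsilon h_{1n}\ne0$. Equation (3) then gives $A_{-1}>0>A_{-n}$. Move $p$ slightly so that $ph_{1n}>0$ and all these signs persist. By (4), LAGS returns $\{1\}$. But (7) is positive, so $\{1,n\}$ is better.

**Part (b), when $h_{1n}<h_{nn}$.** At $p_0=-h_{1n}/h_{nn}>-1$ we have $\sigma>0$, $f_n=0$ and $e_nh_{1n}<0$. Moreover,

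$$
e_1f_1=\sigma A_{-\{1,n\}}=\sigma^2x_{\rm test}^\top N^{-1}x_{\rm test}>0 .
$$

So (7) is negative, and $A_{-1}>A_{-\{1,n\}}>0$.

As $p$ crosses $p_0$, the factor $f_n$ changes sign while $e_n-f_n$ does not. By (3), a small move to one side makes $A_{-n}>0$ and preserves $\sigma>0$ and $A_{-1}>A_{-\{1,n\}}>0$. Cancellation now occurs. LAGS returns $\{1,n\}$, although $\{1\}$ is better.

**Part (b), when $h_{1n}\ge h_{nn}$.** Suppose $A_{-1},A_{-n}>0$. Lemma 4.1 gives $\sigma>0$, so

$$
f_n=\varepsilon(h_{1n}+ph_{nn})\ge\sigma h_{nn}>0 .
$$

By (3), $A_{-n}>0$ forces $e_n>f_n>0$, and then $f_1=h_{11}e_1+h_{1n}e_n>0$. Both (7) and its counterpart with $1$ and $n$ exchanged are therefore positive, so cancellation does not occur. ∎
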